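# On Exact Global Methods for Generic Smooth Problems and the Topology of Pareto Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz global methods certify approximate optimality from finitely many evaluations. We show that, for generic smooth functions, finitely many evaluations settle exactly any given statement written with arithmetic, inequalities and quantifiers over the reals. For each statement there are a finite order $r$ and an algorithm which, given a bound on the $C^{r+1}$ norm of $f:[0,1]^n\to\mathbb R^m$, never errs, and stops unless $f$ lies in a closed nowhere dense subset of $C^r$. Each set defined by such a formula is generically Whitney stratified and stable up to isotopy. For any numbers of variables and objectives, we obtain a method that stops on generic, sufficiently smooth problems and returns a semialgebraic set certified to be isotopic to the global Pareto set and within a prescribed Hausdorff distance of it.

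**Keywords:** Exact global optimization · Multiobjective optimization · Stratified sets · Topological stability · Decision procedures

## 1 Introduction

An exact global method turns finitely many evaluations and a regularity bound into a guarantee valid on the whole domain. The Pijavskiĭ-Shubert algorithm [20,22] does this for the maximum of a Lipschitz function. Lovison and Hartikainen [16] extended it to several objectives, aiming at the entire set of global Pareto optima. They recorded the common belief that this set is typically stratified, and proposed building a geometrically faithful model of it.

The available guarantees fall short of this goal in one of two ways:

1. covering methods [6,16] are global, but they certify only approximate optimality, and do not tell whether two branches touch or whether a cluster of cells contains an optimum;
2. geometric results describe Pareto critical points [5] or local optima [15,17,23], or assume strong convexity [12], so they avoid the comparison of distant competing branches.

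We remove both limitations for generic smooth problems, by an argument that is not specific to Pareto optimality. Call a statement or a set *elementary* if it is defined from the values of $f:[0,1]^n\to\mathbb R^m$ by arithmetic, inequalities, logical connectives and quantifiers over the reals. Solution sets of constrained, minimax and multilevel problems are all elementary. For each elementary statement or set we find a finite $r$ for which the following holds in $C^r$.

1. The truth of the statement can change only where $f$ satisfies one of finitely many overdetermined semialgebraic conditions on its derivatives at finitely many points (Theorem 1). Generic functions avoid these conditions.
2. For generic $f$, the set is Whitney stratified and its isotopy type does not change under small perturbations (Theorem 2).
3. Given a bound on one further derivative, an algorithm that never errs decides the statement for generic $f$ (Theorem 3). Another returns the Pareto set with certified topology and Hausdorff error (Theorem 4).

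Here *generic* means outside a closed nowhere dense set, which is avoided by almost every polynomial perturbation of degree at most $r$ of any given function.

The closest earlier results are those of Grigoriev [11] and Le Gal [14]: each function in a residual subset of $C^\infty$ generates an o-minimal structure. This gives tameness for one function at a time. A certificate needs more, namely that the answer be the same for *all* functions in a recognizable ball of finite smoothness. On the algorithmic side, general bounded sentences can be decided up to a numerical relaxation [9]. Exact answers are known for robust sentences of a restricted form [7], and certified isotopy is known for regular level sets [21]. To our knowledge, the three statements above are new.

Several ingredients are borrowed. Multijet preimages of semialgebraic sets appear in [11]. Our index is a version of Hrushovski's predimension, used for generic curves in [4]. The use of frontiers to handle quantifiers follows Gabrielov [8]. Kergin interpolation has been used to control colliding points in [1,10].

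## 2 Pijavskiĭ-Shubert and the Pareto Set

Let $D=[0,1]^n$, and let all components of $f:D\to\mathbb R^m$ be maximized. Inequalities between vectors are componentwise. The Pareto set and the weak Pareto set are

$$\theta(f)=\{x\in D\mid \forall y\in D:\ f(y)\ge f(x)\Rightarrow f(y)=f(x)\},$$

$$\theta_w(f)=\{x\in D\mid \nexists y\in D:\ f(y)>f(x)\}.$$

The method mPS of [16] uses Lipschitz constants $L_i>0$. It repeatedly halves the active cubes and evaluates $f$ at their corners. A cube $I$ is discarded when, for each corner $q$, the vector $(f_i(q)+L_i\operatorname{diam}I)_i$ is dominated by a computed value. A method *strictly localizes* the Pareto set if its outputs converge to $\theta(f)$ in the Hausdorff distance $d_{\mathcal H}$.

**Proposition 1.** *The unions of the active cubes of mPS converge to $\theta_w(f)$.*

*Proof.* For $x\in I$, the upper bound at the nearest corner is strictly larger than $f(x)$. Hence a cube containing a weak optimum is never discarded. If $x\notin\theta_w(f)$, some $x^*\in\theta(f)$ has $f(x^*)>f(x)$. Evaluated points approach $x^*$, so all cubes near $x$ are eventually discarded. The unions are therefore nested compact sets with intersection $\theta_w(f)$. □

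For $f(x_1,x_2)=(x_1,x_2)$, the limit consists of two edges of the square, while $\theta(f)$ is one corner. Thus the strict localization asserted in [16, Theorem 1] needs a further hypothesis. Corollary 2 below recovers it for generic smooth problems.

## 3 Extending Exact Methods to Elementary Statements

### 3.1 Formulas and Jet Sets

We use the following facts about semialgebraic sets [2,3]. They admit quantifier elimination. They can be split into finitely many smooth semialgebraic manifolds, compatibly with finitely many given sets. The frontier $\overline S\setminus S$ of a nonempty set has smaller dimension than $S$. The corresponding constructions are effective over $\mathbb Q$, and all formulas and relations below are defined over $\mathbb Q$.

– Let $\mathcal F=C^r(D,\mathbb R^m)$, with its usual norm $\|\cdot\|_r$. Let $V_d$ be the space of polynomial maps of degree at most $d$, with the Euclidean norm $|\cdot|$ of the coefficients.

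– An *atomic formula* in $x\in\mathbb R^k$ is a condition $(x,f(u(x)))\in S$, where the set $S$ and the map $u:\mathbb R^k\to D$ are semialgebraic. *Formulas* are built from atomic ones by connectives and real quantifiers. A formula $\Phi$ defines a subset of $\mathcal F\times\mathbb R^k$, whose fibre over $f$ is written $\Phi(f)$. A *sentence* is a formula with $k=0$. Derivatives, closures and tangent spaces can be expressed by formulas through their $\varepsilon$–$\delta$ definitions.

– Let $D^{(N)}$ be the set of $N$-tuples of distinct points of $D$. For $Y\in D^N$, let $j^ef(Y)\in\mathbb R^{N\mu_e}$ list the partial derivatives of order at most $e$ at the points of $Y$. Here $\mu_e=\dim V_e$.

– A *relation* in $k$ variables is a semialgebraic set $X\subset\mathbb R^k\times D^{(N)}\times\mathbb R^{N\mu_e}$, with $N,e\ge0$. Its *index* is
$$\operatorname{ind}X=\dim X-N\mu_e .$$
Informally, this is the number of unknowns $(x,Y)$ minus the number of equations.

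– We put
$$\widetilde X=\{(f,x,Y)\mid (x,Y,j^ef(Y))\in X\},\qquad [X]=\{(f,x)\mid\exists Y:\ (f,x,Y)\in\widetilde X\},$$
and call $Y$ a *witness*. A *jet set of index $\le s$* is a finite union of sets $[X]$ with $\operatorname{ind}X\le s$.

– An *exceptional set* is a jet set with $k=0$ and negative index. It is a subset of $\mathcal F$.

Raising $e$, with the new derivatives unconstrained, changes neither $\widetilde X$ nor the index. Forgetting a variable, or imposing a semialgebraic condition on the variables, does not increase the index. Taking the product with $[0,1]$ increases it by one.

*Convention.* Every assertion about $\mathcal F$ is made for all sufficiently large $r$. Each proof constructs finitely many relations, which do not depend on $r$. It suffices that $r\ge(N+1)(e+2)$ for each of them.

### 3.2 Interpolation

We need an interpolation operator that stays bounded when the nodes collide.

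**Lemma 1 (Kergin [13], Micchelli [19]).** *Let $d_0=N(e+1)$. For $Y\in D^N$ there are linear maps $K_Y:C^{d_0}(D,\mathbb R^m)\to V_{d_0}$ such that*

$$j^e(K_Yg)(Y)=j^eg(Y),\qquad |K_Yg|\le C\|g\|_{d_0},\qquad |K_Yg-K_{Y'}g|\le C\|g\|_{d_0}|Y-Y'|,$$

*with a computable constant $C=C(n,m,N,e)$.*

Indeed, list each point of $Y$ exactly $e+1$ times, as $z_0,\dots,z_{d_0-1}$. The Kergin interpolant is

$$K_Yg(u)=\sum_{i<d_0}\int_{\Delta_i}D^ig(t_0z_0+\dots+t_iz_i)(u-z_0,\dots,u-z_{i-1})\,dt_1\cdots dt_i,$$

where $\Delta_i$ is the standard simplex. Both bounds follow from this formula.

In particular, for $d\ge d_0$ the space $V_d$ realizes all $e$-jets at any $N$ distinct points. The semialgebraic set $\widehat X=\{(q,x,Y)\in\widetilde X\mid q\in V_d\}$ therefore satisfies

$$\dim\widehat X=\dim V_d+\operatorname{ind}X. \tag{1}$$

### 3.3 The Algorithm

Suppose that an integer $R>r$ and a rational bound $L\ge\|f\|_R$, $L>0$, are known. Suppose also that $f$ can be evaluated at rational points with any requested precision.

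From $O(2^{nl})$ evaluations we construct a piecewise polynomial $P_l\in\mathcal F$, with rational data, such that

$$\|f-P_l\|_r\le\delta_l:=C_0L\,2^{-l(R-r)}, \tag{2}$$

where $C_0$ is a computable constant. This is standard spline approximation. One interpolates on each cube of side $2^{-l}$ by a tensor polynomial of degree $R-1$, using values of precision $L2^{-lR}$, and glues the pieces with a $C^r$ B-spline partition of unity.

Let $A$ be a jet set, and let the rational number $C_1$ bound the constants of Lemma 1 for its relations. We say that $x$ is *cleared for $A$ at step $l$* if

$$(P_l+q,x)\notin A\quad\text{for every }q\in V_r\text{ with }|q|\le C_1\delta_l. \tag{3}$$

When $k=0$ we simply say that $A$ is cleared. Condition (3) is semialgebraic and can be tested by quantifier elimination. It nevertheless controls a whole ball of $\mathcal F$.

**Lemma 2.** *If $x$ is cleared, then $(f',x)\notin A$ whenever $\|f'-P_l\|_r\le\delta_l$. If $x$ is not cleared, then $(f',x)\in A$ for some $f'$ with $\|f'-f\|_r<C_2\delta_l$. The constant $C_2$ is independent of $f$, $x$ and $l$.*

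*Proof.* If $(f',x)\in A$ has witness $Y$, then so does $(P_l+K_Y(f'-P_l),x)$. This proves the first assertion. The second follows from (2) and the equivalence of norms on $V_r$. □

For the Pareto set we use an exceptional set $\Sigma$ and a jet set $B$ in the variables $(c,\rho)\in\mathbb R^n\times\mathbb R$. They depend only on $n$ and $m$, and are specified in Section 4.4.

**Algorithm 1.** Exact localization of the Pareto set

1. Let $R$, $L$ and a rational tolerance $0<\varepsilon\le1$ be given. Set $l=1$.
2. Evaluate $f$ and construct $P_l$.
3. Test whether $\Sigma$ is cleared.
4. Test whether for every $x\in D$ there is a pair $(c,\rho)$, cleared for $B$, with $|x-c|<\rho<\varepsilon/2$.
5. If both tests succeed, return $P_l$ and the semialgebraic set $\theta(P_l)$.
6. Otherwise increase $l$ by one and go to line 2.

## 4 Global Convergence of Exact Algorithms

### 4.1 Limits and Size of Jet Sets

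We first show that the index drops whenever witnesses collide or leave their relation.

**Proposition 2.** *For every nonempty relation $X$ there is a jet set $X^\partial$ of index less than $\operatorname{ind}X$ with the following property. If points of $\widetilde X$ converge to $(f,x,Y)\in\mathcal F\times\mathbb R^k\times D^N$ and $(f,x)\notin X^\partial$, then $(f,x,Y)\in\widetilde X$.*

*In particular, the closure of a jet set of index $\le s$ is contained in a jet set of index $\le s$.*

*Proof.* Put $d_0=N(e+1)$ and $d=N(d_0+1)$. Form $\widehat X$ with $V_d$, and let $Z$ be its frontier in $V_d\times\mathbb R^k\times D^N$.

A surjection $\alpha:\{1,\dots,N\}\to\{1,\dots,N'\}$ turns $Y'\in D^{(N')}$ into a tuple $Y'\circ\alpha\in D^N$. Define a relation of order $d_0$ by

$$X_\alpha=\{(x,Y',v)\mid (q,x,Y'\circ\alpha)\in Z\text{ for all }q\in V_d\text{ with }j^{d_0}q(Y')=v\}.$$

The set $\widehat X_\alpha$ injects into $Z$, and $\dim Z<\dim\widehat X$. By (1), $\operatorname{ind}X_\alpha<\operatorname{ind}X$. Let $X^\partial=\bigcup_\alpha[X_\alpha]$.

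Suppose that $(f_\nu,x_\nu,Y_\nu)\in\widetilde X$ converges to $(f,x,Y)\notin\widetilde X$. Write $Y=Y'\circ\alpha$, and take any $q\in V_d$ with $j^{d_0}q(Y')=j^{d_0}f(Y')$. It suffices to show that $(q,x,Y)\in Z$, for then $(f,x)\in[X_\alpha]$.

The point $(q,x,Y)$ is not in $\widehat X$, because $q$ and $f$ have the same $e$-jets at $Y$. Choose cutoffs $\chi_\rho$ equal to one within distance $\rho$ of the points of $Y'$, supported within distance $2\rho$, and with derivatives of order $i$ of size $O(\rho^{-i})$. Since the $d_0$-jets of $f-q$ vanish at $Y'$, Taylor's theorem gives

$$\|\chi_\rho(f-q)\|_{d_0}\to0\qquad(\rho\to0).$$

Fix $\rho$. For large $\nu$, the polynomial

$$q_\nu=q+K_{Y_\nu}\big(\chi_\rho(f_\nu-q)\big)$$

has the same $e$-jets as $f_\nu$ at $Y_\nu$. Hence $(q_\nu,x_\nu,Y_\nu)\in\widehat X$, and

$$\limsup_\nu|q_\nu-q|\le C\|\chi_\rho(f-q)\|_{d_0}.$$

Letting $\rho\to0$ shows that $(q,x,Y)$ lies in the closure of $\widehat X$, and so in $Z$.

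The last assertion follows from the compactness of $D^N$. □

**Proposition 3.** *Let $A$ be a jet set in $k$ variables of index less than $k$. Let $d\ge N(e+1)$ for each of its relations, let $Q\subset\mathbb R^k$ be a bounded box, and let $L>0$. There is $C$ such that, for $\|f\|_r\le L$ and $\delta>0$,*

$$\operatorname{vol}\{(p,x)\in V_d\times Q\ \mid\ |p|\le1,\ \operatorname{dist}((f+p,x),A)<\delta\}\le C\delta. \tag{4}$$

*In particular, the closure of an exceptional set is nowhere dense and meets each affine space $f+V_d$ in a null set.*

*Proof.* We may assume that $\delta\le1$ and $A=[X]$. Let $(f+p+g,x')\in[X]$ have witness $Y$, with $\|g\|_r<\delta$ and $|x-x'|<\delta$. Put $q=p+K_Y(f+g)$. Then $(q,x',Y)$ lies in a fixed bounded part of $\widehat X$. Moreover, $(p,x)$ is within $O(\delta)$ of the image of this point under

$$(q,x',Y)\longmapsto(q-K_Yf,\ x').$$

By Lemma 1 this map is Lipschitz, uniformly for $\|f\|_r\le L$.

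Let $b=\dim V_d+k$. By (1), $\dim\widehat X\le b-1$. A bounded semialgebraic set of this dimension is covered by $O(\delta^{1-b})$ balls of radius $\delta$ [24, Chapter 5]. The set in (4) is therefore covered by $O(\delta^{1-b})$ balls of radius $O(\delta)$ in $\mathbb R^b$. □

### 4.2 Boundaries of Formulas

The next proposition says that, away from a set of smaller index, a jet set has finitely many sheets over its projection. These sheets persist when the function varies. Write $\xi=(f,x)$, and let $\pi$ denote every projection onto $\mathcal F\times\mathbb R^k$.

**Proposition 4.** *Let $B\subset\mathcal F\times\mathbb R^k\times[0,1]$ be a jet set of index $\le s$. There is a jet set $A'$ in $k$ variables, of index less than $s$, with the following property. Each $\xi\in\pi(B)\setminus A'$ has a neighbourhood in $\pi(B)$ over which $B$ is the union of the graphs of finitely many continuous functions $\beta_0<\dots<\beta_b$.*

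*Proof.* Split the relations defining $B$ into smooth manifolds, and give them a common order $e$. For each resulting relation $X$, put $\pi(X^\partial)$ into $A'$. If $\operatorname{ind}X<s$, put $\pi([X])$ into $A'$ as well. Steps 1 and 2 concern the remaining relations, which have index exactly $s$.

Call $w=(y,Y)\in[0,1]\times D^{(N)}$ a *solution over $\xi$* if $(\xi,w)\in\widetilde X$. Extend functions to $\mathbb R^n$ by a fixed bounded linear extension operator. The map

$$(f,x,y,Y)\longmapsto(x,y,Y,j^ef(Y))$$

is then $C^1$, and it is a submersion wherever $Y\in D^{(N)}$. Thus $\widetilde X$ is a $C^1$ Banach submanifold of $\mathcal F\times\mathbb R^k\times\mathbb R^h$, where $h$ is the number of coordinates of $w$. Its codimension is $k+h-\operatorname{ind}X$. Consequently

$$\pi:\widetilde X\to\mathcal F\times\mathbb R^k\ \text{ is Fredholm, with Fredholm index }\operatorname{ind}X-k. \tag{5}$$

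The same computation applies to any smooth relation, however many variables $\pi$ forgets.

*Step 1: we arrange that $d\pi$ is injective at all solutions over points outside $A'$.* The kernel of $d\pi$ is

$$\kappa=\{(\dot y,\dot Y)\mid(0,\dot y,\dot Y,D(j^ef)(Y)\dot Y)\text{ is tangent to }X\}.$$

It depends semialgebraically on $(x,y,Y,j^{e+1}f(Y))$. Raise the order of $X$ to $e+1$. Split the result into smooth manifolds $W$ on which both $\dim\kappa$ and the list of coordinates of $w$ vanishing on $\kappa$ are constant.

For each piece of lower dimension, add $\pi([W])$ to $A'$. For each piece of full dimension, add $\pi(W^\partial)$. All these sets have index less than $s$.

Let $W$ have full dimension, so that $\widetilde W$ is open in $\widetilde X$, and suppose that $\kappa\ne0$ on $W$. For $\xi=(f,x)\notin A'$ consider

$$M=\{w\mid(\xi,w)\in\widetilde W\}.$$

This set is compact by Proposition 2. It is also a manifold with tangent spaces $\kappa$. To see this, restrict the function to $f+V_d$, with $d\ge N(e+1)$. The jet map is still a submersion, so $\widetilde W$ restricts to a finite-dimensional manifold. On it, $d\pi$ has kernel $\kappa$ of constant dimension, and the constant rank theorem applies.

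Some coordinate of $w$ has nonzero differential on $\kappa$ throughout $W$. It cannot attain a maximum on $M$, so $M$ is empty. This completes Step 1.

*Step 2: we arrange that solutions persist together.* Take two of the relations, $X_1$ and $X_2$, possibly equal. A pair of solutions $w_i=(y_i,Y_i)$ has a *pattern*, which records the coincidences between points of $Y_1$ and of $Y_2$, and whether $y_1=y_2$.

For each of the finitely many patterns, the two conditions together define a relation in $(x,y_1,y_2)$. Its witness lists the distinct points of $Y_1\cup Y_2$. Split this relation into smooth manifolds $W$, and add $\pi([W])$ to $A'$ whenever $\operatorname{ind}W<s$. Do this for all pairs $X_1,X_2$.

Now let $w_1,w_2$ be solutions over $\xi\notin A'$. They determine a point of some $\widetilde W$ with $\operatorname{ind}W\ge s$. Let $\varphi_i:\widetilde W\to\widetilde X_i$ be the natural maps. Since $\pi\circ\varphi_1=\pi$, it follows from (5) that $d\varphi_1$ is Fredholm of index $\operatorname{ind}W-s\ge0$.

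The map $d\varphi_1$ is also injective at this point. Indeed, a vector in its kernel has $\dot\xi=0$. Applying Step 1 to its images under $d\varphi_1$ and $d\varphi_2$ gives $\dot w_1=\dot w_2=0$.

Thus $d\varphi_1$ is invertible, and $\varphi_1$ is a local diffeomorphism. We have proved:

(∗) Every $(\xi',w_1')\in\widetilde X_1$ near $(\xi,w_1)$ has a companion $(\xi',w_2')\in\widetilde X_2$, which tends to $(\xi,w_2)$ as $(\xi',w_1')\to(\xi,w_1)$. The pair $w_1',w_2'$ has the same pattern as $w_1,w_2$.

*Step 3: the sheets.* Fix $\xi\in\pi(B)\setminus A'$. By Step 1 and (5), each solution $(\xi,w)$ has a neighbourhood $O_w$ in its manifold $\widetilde X$ on which $\pi$ is an embedding. The solutions over $\xi$ are therefore isolated. By Proposition 2 they form a compact set, so there are finitely many.

By Proposition 2 again, as $\xi'\to\xi$ all solutions over $\xi'$ approach solutions of the same relation over $\xi$. In particular, for $\xi'$ near $\xi$ they all lie in the sets $O_w$, and the relations of index less than $s$ have no solutions.

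If moreover $\xi'\in\pi(B)$, there is at least one solution over $\xi'$. By (∗) there is then one in every $O_w$. It is unique and depends continuously on $\xi'$. Let $\beta_w(\xi')$ be its coordinate $y$.

The graphs of the functions $\beta_w$ make up $B$ near $\xi$. If two of them agree at $\xi$, they agree nearby, because (∗) preserves the pattern. Remove the repetitions, order the remaining functions, and shrink the neighbourhood. □

**Proposition 5.** *Let $\Phi$ be a formula and $A$ a jet set of index $\le s$, both in $k$ variables. There is a jet set $A'$ of index less than $s$ such that each point of $A\setminus A'$ has a neighbourhood in $A$ on which the truth value of $\Phi$ is constant.*

*Proof.* We use induction on the number of connectives and quantifiers, for all $k$, $s$ and $A$ at once.

Let $\Phi$ be the atomic formula $(x,f(u(x)))\in S$. Split each relation of $A$ according to which point of the witness, if any, equals $u(x)$. If none does, adjoin $u(x)$ to the witness, with an unconstrained jet. This adds $\mu_e$ to the dimension and one to $N$, so the index is unchanged.

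The truth value, taken in $\{0,1\}$, is now a semialgebraic function on each relation. Its graph over $A$ is thus a jet set of index $\le s$. Proposition 4 makes this function continuous, and hence constant, near each point of $A$ outside a suitable $A'$.

For a connective, take the union of the sets $A'$ of the subformulas.

It remains to treat an existential quantifier. Substituting a semialgebraic surjection $[0,1]\to\mathbb R$ in the atomic formulas, we may assume that $\Phi$ is $\exists y\in[0,1]\,\Theta(x,y)$.

Apply the induction hypothesis to $\Theta$ on $A\times[0,1]$, which has index $\le s+1$. We obtain a jet set $B$ of index $\le s$, outside which $\Theta$ is locally constant on $A\times[0,1]$. Restrict $B$ to $0\le y\le1$, and add $A\times\{0,1\}$ to it.

Apply the induction hypothesis again, to $\Theta$ on $B$, obtaining $B'$ of index less than $s$. Let $A'$ be the union of $\pi(B')$ and the set given by Proposition 4 for $B$.

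Take $\xi\in A\setminus A'$, with its sheets $0=\beta_0<\dots<\beta_b=1$, and let $\xi'\in A$ be near $\xi$. Since $(\xi,\beta_i(\xi))\notin B'$, the value of $\Theta$ at $(\xi',\beta_i(\xi'))$ does not depend on $\xi'$.

On each interval $(\beta_i(\xi'),\beta_{i+1}(\xi'))$, the value of $\Theta(\xi',\cdot)$ is locally constant, hence constant. This value does not depend on $\xi'$ either, because the midpoint of the corresponding interval over $\xi$ is outside $B$. The sheets and the intervals exhaust $[0,1]$, so $\Phi$ is constant near $\xi$ in $A$. □

The space $\mathcal F\times\mathbb R^k$ is itself a jet set of index $k$, with $N=0$. Also, every relation above was obtained by effective semialgebraic operations. Proposition 5 therefore gives our basic result.

**Theorem 1.** *From a formula $\Phi$ in $k$ variables one can compute an integer $r_0$ and a jet set of index less than $k$ which, for every $r\ge r_0$, contains the boundary of*

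$$\{(f,x)\in C^r(D,\mathbb R^m)\times\mathbb R^k\mid x\in\Phi(f)\}.$$

*In particular, the truth value of a sentence is constant near every function outside an exceptional set.*

**Corollary 1.** *If a sentence holds on a dense subset of $\mathcal F$ for all large $r$, then it holds in a neighbourhood of every function outside an exceptional set.*

### 4.3 Stratification and Stability

We now pass from truth values to geometry, beginning with the Hausdorff distance. Let $\Phi$ define subsets of $I=[0,1]^k$, and consider the formula

$$\Theta(c,\rho):\qquad \exists x\in\Phi(f):\ |x-c|<\rho.$$

Let $B_\Phi$ be a jet set of index $\le k$ containing its boundary, as given by Theorem 1. Note that if $I$ is covered by balls of radii less than $\varepsilon/2$, then two subsets of $I$ meeting the same balls are at Hausdorff distance at most $\varepsilon$. We set $d_{\mathcal H}(\emptyset,\emptyset)=0$.

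**Proposition 6.** *For every $f$ outside an exceptional set and every $\varepsilon>0$, the cube $I$ is covered by finitely many open balls whose centres and radii satisfy $\rho<\varepsilon/2$ and $(f,c,\rho)\notin\overline{B_\Phi}$.*

*Proof.* By Proposition 2, $\overline{B_\Phi}$ lies in a jet set $B^*$ of index $\le k$ in $k+1$ variables. The assertion that the fibre of $B^*$ over $f$ has empty interior is a sentence. By Proposition 3 and Fubini's theorem it holds on a dense set. By Corollary 1 it holds outside an exceptional set.

For such an $f$ and any $x\in I$, the open set $\{(c,\rho)\mid |x-c|<\rho<\varepsilon/2\}$ contains a point outside the fibre. Compactness of $I$ completes the proof. □

We use two classical facts on stratifications.

– *Whitney's lemma* [3, Section 9.7]. For disjoint semialgebraic manifolds $S$ and $T$, the points of $T$ at which $S$ fails Whitney's condition (b) over $T$ form a semialgebraic set of dimension less than $\dim T$.

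– *Thom's first isotopy lemma* [18, Section 11]. Let a closed subset of a manifold have a Whitney stratification with $C^3$ strata. A smooth map to an open interval which is proper on this set and submersive on each stratum restricts to a locally trivial fibration. The trivializations preserve the strata.

**Theorem 2.** *Let finitely many formulas $\Phi_i$ define subsets of $I=[0,1]^k$. One can compute an exceptional set $\Sigma$ such that, for all large $r$ and every $f\in\mathcal F\setminus\Sigma$:*

1. *$I$ has a Whitney stratification with finitely many $C^3$ strata, in which each $\Phi_i(f)$ is a union of strata;*
2. *for every $f'$ near $f$ in $C^r$, one isotopy of $I$ carries all the sets $\Phi_i(f)$ onto the sets $\Phi_i(f')$;*
3. *$d_{\mathcal H}(\Phi_i(f'),\Phi_i(f))\to0$ as $f'\to f$.*

*Proof.* Assertion 3 follows from Proposition 6, since for $f'$ near $f$ the two sets meet the same balls of the cover. For the other assertions we write the hypothesis of the isotopy lemma as a sentence about a pair $(f,g)$, regarded as a map into $\mathbb R^{2m}$.

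Consider the sets

$$E_i=\{(x,t)\mid x\in\Phi_i(f+tg)\}\subset Z_{k+1}:=I\times\mathbb R.$$

We construct strata of dimension $b=k+1,\dots,0$ in turn. Let $\mathcal E_b$ consist of the sets $E_i$ and the closures of the strata already constructed. Let $S_b$ be the set of points of $Z_b$ having an open neighbourhood $U$ such that:

– $Z_b\cap U$ is a $C^3$ submanifold of dimension $b$;

– each member of $\mathcal E_b$ contains $Z_b\cap U$ or is disjoint from it;

– each earlier stratum satisfies condition (b) over $Z_b\cap U$.

Divide $S_b$ into strata according to membership in the sets of $\mathcal E_b$. These strata need not be connected. Put $Z_{b-1}=Z_b\setminus S_b$, which is closed.

The number of strata is bounded in advance, and each is defined by a fixed formula in $(f,g)$. For example, being a $C^3$ submanifold means being locally the graph of a $C^3$ map over one of the coordinate planes. On any open set missing $Z_{-1}$, the strata form a Whitney stratification, and the second condition above gives the frontier condition.

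Let $\Psi(f,g)$ be the following sentence: for some $\tau>0$, the region $|t|<\tau$ misses $Z_{-1}$, and in this region $t$ is a submersion on every stratum.

Suppose that $f$ and $g$ are polynomials. Then all these sets are semialgebraic. Smooth decomposition, the dimension of frontiers and Whitney's lemma give $\dim Z_b\le b$ inductively, so $Z_{-1}$ is empty. By the semialgebraic Sard theorem, $t$ has finitely many critical values on the strata. The construction commutes with translations of $t$, so $\Psi(f+t_0g,g)$ holds for all but finitely many $t_0$.

Thus $\Psi$ holds on a dense set of pairs. By Corollary 1, it holds near every pair outside an exceptional set $\Sigma_2$ of pairs.

Fix $d$ as in Proposition 3 for $\Sigma_2$. The assertion

$$\exists g\in V_d:\ (f,g)\notin\Sigma_2 \tag{6}$$

is a sentence about $f$ alone. It holds on a dense set by Proposition 3. By Corollary 1 again, it holds outside an exceptional set. Let $\Sigma$ be the union of this set and those of Proposition 6.

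Take $f\notin\Sigma$ and $g$ as in (6). The hyperplane $t=0$ is transverse to the strata, so it cuts out a Whitney stratification. This proves assertion 1.

Choose $\rho>0$ such that $\Psi(f',g')$ holds whenever $\|f'-f\|_r<\rho$ and $\|g'-g\|_r<\rho$. Choose $\tau>0$ with $\tau(\|g\|_r+2\rho)<\rho$. Given $f'$ with $\|f'-f\|_r<\tau\rho$, put

$$g'=g+(f-f')/\tau,\qquad\text{so that}\qquad f+\tau g=f'+\tau g'.$$

Both $\Psi(f+tg,g)$ and $\Psi(f'+tg',g')$ hold for $0\le t\le\tau$. The projection to $t$ is proper because $I$ is compact. The isotopy lemma therefore gives local trivializations along both segments, and finitely many of them combine into an isotopy along each. The two segments have a common endpoint, which proves assertion 2. □

**Corollary 2.** *For all $n$ and $m$ there is $r$ such that, for generic $f\in C^r(D,\mathbb R^m)$, the global Pareto set is Whitney stratified, stable up to isotopy of $D$, and dense in $\theta_w(f)$. For these $f$, mPS strictly localizes the Pareto set.*

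*Proof.* Apply Theorem 2 to $\theta$. If $x\in\theta_w(f)$ and $\tau>0$, then $x$ is Pareto optimal for $f-\tau|\cdot-x|^2(1,\dots,1)$. Letting $\tau\to0$ and using assertion 3 gives $x\in\overline{\theta(f)}$. Now use Proposition 1. □

### 4.4 Convergence of the Algorithms

In this section, functions are accessed as in Section 3.3.

**Theorem 3.** *From a sentence $\Psi$ one can compute an integer $r$, an exceptional set $\Sigma$ and an algorithm with the following properties. Given $R>r$, a bound $L\ge\|f\|_R$ and evaluations of $f$, the algorithm returns the truth value of $\Psi(f)$ whenever it stops. It stops for every $f\notin\overline\Sigma$, after*

$$O\big(1+\operatorname{dist}(f,\Sigma)^{-n/(R-r)}\big)$$

*evaluations. Closure and distance are taken in $C^r$, and the constant depends on $\Psi$, $R$ and $L$.*

*Proof.* Let $\Sigma$ contain the boundary of $\Psi$, as in Theorem 1. Increase $l$ until $\Sigma$ is cleared, and then decide $\Psi(P_l)$ by quantifier elimination.

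By Lemma 2, the closed ball of radius $\delta_l$ about $P_l$ misses the boundary of $\Psi$. This ball is connected and contains $f$, so the answer is correct. By the same lemma, $\Sigma$ is cleared as soon as $C_2\delta_l\le\operatorname{dist}(f,\Sigma)$. The count follows from (2). □

We can now specify the data of Algorithm 1. Apply Theorem 2 to the Pareto set $\theta(f)\subset D$. Apply it also to the front $f(\theta(f))$, after identifying $\mathbb R^m$ with $(0,1)^m$ by a semialgebraic homeomorphism. Let $\Sigma$ be the union of the two exceptional sets, and let $B=B_\theta$.

**Theorem 4.** *For all $n,m\ge1$ there is $r$ such that Algorithm 1 has the following properties, for $R>r$ and $\|f\|_R\le L$.*

1. *Whenever it returns $P$, an isotopy of $D$ carries $\theta(P)$ onto $\theta(f)$, an isotopy of $\mathbb R^m$ carries $P(\theta(P))$ onto $f(\theta(f))$, and*
$$d_{\mathcal H}(\theta(P),\theta(f))\le\varepsilon.$$
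2. *It stops, for every tolerance $\varepsilon$, whenever $f$ is outside the closed nowhere dense set $\overline\Sigma\subset C^r$.*
3. *Let $R>r+n$, let $0<\sigma\le1$, and let $p$ be uniformly distributed in the ball of radius $\sigma$ about $0$ in $V_r$. Suppose that $\|f_0+p\|_R\le L$ throughout this ball. The expected number of evaluations on $f=f_0+p$ is at most*
$$C\big(\sigma^{-a}\varepsilon^{-n-1}\big)^{n/(R-r)},\qquad a=\dim V_r,$$
*where $C$ depends only on $n$, $m$, $R$ and $L$.*

*Proof.* Suppose that the algorithm stops at step $l$, and let $U$ be the closed ball of radius $\delta_l$ about $P_l$. It is connected and contains $f$. By Lemma 2 it misses $\Sigma$. By Theorem 2, both isotopy types are locally constant on $U$, hence constant.

Similarly, if $(c,\rho)$ is cleared for $B$, then the truth value of $\Theta(c,\rho)$ is constant on $U$. So $\theta(f)$ and $\theta(P_l)$ meet the same balls of the cover in line 4. This proves assertion 1.

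Let $f\notin\overline\Sigma$. By Lemma 2, $\Sigma$ is cleared for all large $l$. So are the finitely many pairs $(c,\rho)$ provided by Proposition 6. This proves assertion 2.

For assertion 3, we bound the volume of the set of $p$ for which step $l$ fails. If line 3 fails, then $\operatorname{dist}(f_0+p,\Sigma)<C_2\delta_l$. By Proposition 3, these $p$ have volume $O(\delta_l)$.

If line 4 fails, there is $x\in D$ such that no pair in the cone $|x-c|<\rho<\varepsilon/2$ is cleared. This cone lies in a fixed box and has volume proportional to $\varepsilon^{n+1}$. Each of its points satisfies

$$\operatorname{dist}((f_0+p,c,\rho),B)<C_2\delta_l.$$

By Proposition 3 and Fubini's theorem, these $p$ have volume $O(\delta_l\varepsilon^{-n-1})$.

Put $T=\sigma^{-a}\varepsilon^{-n-1}\ge1$. The probability of passing beyond step $l$ is then $O(T2^{-l(R-r)})$. Since $R-r>n$, the expected number of evaluations is bounded by a constant times

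$$\sum_{l\ge0}2^{nl}\min\{1,\ T2^{-l(R-r)}\}=O\big(T^{n/(R-r)}\big).\qquad\square$$

For any fixed $\eta>0$, the bound in assertion 3 is $O((\sigma\varepsilon)^{-\eta})$ once $R$ is large enough. The returned semialgebraic set can be triangulated effectively [2]. This gives the exact number of connected components and the homology of the global Pareto set.

## 5 Examples

### 5.1 Colliding Witnesses

For $n=m=1$, two critical points with equal values satisfy

$$f'(y_1)=f'(y_2)=0,\qquad f(y_1)=f(y_2).$$

There are two unknowns and three equations, so the index is $-1$. If the points collide along a sequence converging in $C^3$, Rolle's theorem gives $f'(y)=f''(y)=f'''(y)=0$ in the limit. This relation has index $-2$, which illustrates the drop in Proposition 2.

### 5.2 Superimposed Fronts

Let $n=m=2$. A crossing of two local fronts, as in the test problem $L\&H2{\times}2$ of [16], is described by

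$$f(y_1)=f(y_2),\qquad\det Df(y_1)=\det Df(y_2)=0.$$

The index is zero. Transverse crossings persist under perturbation, and the global Pareto set can jump there from one branch to another. A third branch through the same value adds two unknowns and three equations, so a triple crossing is exceptional.

### 5.3 A Problem on Which No Exact Method Stops

Suppose that a method stops on $f=0$, whose Pareto set is $D$. Add to all objectives the same small smooth bump, with a unique maximum and with support away from the evaluated points. The evaluations and the derivative bound remain valid, but the Pareto set becomes one point. The method is therefore wrong about the topology for one of the two problems. Some functions must be excluded in assertion 2 of Theorem 4.

## 6 Conclusions and Perspectives

For generic, sufficiently smooth problems in all dimensions, the global Pareto set is stratified and topologically stable. Given a derivative bound, its isotopy type can be certified from finitely many evaluations. These facts follow from one property of elementary statements: their truth can change only at an overdetermined coincidence among finitely many derivatives. Theorems 1–3 therefore also apply to nonlinear constraints, robust objectives and multilevel problems, by treating all the data as components of $f$.

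The results have three limitations. The order $r$ and the constants produced by the proof are very large, and the bounds count evaluations only, so we make no claim of practical efficiency. Assertion 3 of Theorem 4 concerns the perturbed problem, whose Pareto set may differ substantially from that of a degenerate $f_0$. Finally, the algorithm may fail to stop on an exceptional function even when the answer happens to be stable there. Natural next steps are to find the least smoothness needed for Pareto sets, and to combine the clearing test with the discarding rule of mPS.
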